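# A Free Lunch After Infinitely Many Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rowe, Vose and Wright extended No Free Lunch (NFL) to search algorithms that run for transfinitely many steps. We ask how much of a domain such an algorithm must evaluate before the values it has seen reveal the others. Given the axiom of choice and one random parameter, an arbitrarily small positive fraction is enough. For each $m\ge2$ we give explicit sets $S_t\subset\mathbb N$ ($0<t<1$) of density $1/m$. For any co-domain, a non-constructive rule recovers each function on $\mathbb N$, up to a set of density zero, from its values on $S_t$, for all but countably many $t$. Consequently, among algorithms that perform equally well in the sense of NFL, one random mixture can match another in asymptotic hit rate on every function and beat it on some.

If points are instead sampled independently with probability $p$, there is a threshold. With error density taken along a fixed ultrafilter, almost sure recovery of every binary function is provable in ZFC when $p>1/2$, and independent of ZFC when $p\le1/2$.

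**Keywords**

Black Box Search, No Free Lunch, Axiom of Choice

## 1 Introduction

We examine whether the set-theoretic NFL theorem of Rowe, Vose and Wright (2009) supports the usual moral of NFL, that evaluating some points is no help with the rest. For finite domains the moral is justified, both in search (Wolpert and Macready, 1997) and in learning (Wolpert, 1996). Probabilistic treatments of infinite domains, such as Auger and Teytaud (2007) and Alabert et al. (2015), ask which random functions make all algorithms equal. The set-theoretic treatment permits a different question, because its algorithms may act after infinitely many evaluations and need not be measurable. *Can a randomly chosen algorithm evaluate a small fraction of the domain and then know almost all the remaining values, whatever the function is?*

The closest earlier results concern guessing puzzles. In the Gabay–O'Connor theorem, all but finitely many of infinitely many players guess their own hat colors after seeing the others (Hardin and Taylor, 2008a). In the box game, 99 of 100 players each guess the content of one unopened box (see Glazer, 2022). Hardin and Taylor (2008b) predict an arbitrary function on the real line from its values before $t$. For all but countably many $t$, their prediction is right on some interval $[t,t+\varepsilon)$, where $\varepsilon$ depends on the function and on $t$. Recent work includes Lietz and Winkel (2024) and Eldredge (2025).

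In those theorems one observation yields a single value, or a neighborhood of uncontrolled size. Here one observation of prescribed small density yields the entire function, apart from a set of density zero. We know of no earlier result of this kind in ZFC. Under the continuum hypothesis (CH), and for co-domains no larger than the continuum, a classical well-ordering argument would suffice. Whether CH can be removed turns out to depend on how the sample is chosen.

Section 2 fixes terminology. Section 3 contains a small extension of NFL and four lemmas. Section 4 proves the Recovery Theorem for arbitrary domains and co-domains, shows that its specialization to $\mathbb N$ is sharp in three respects, and derives a free lunch for search. Section 5 treats sampling by coin tosses, where recovery is provable exactly when more than half the points are sampled. That theorem measures errors along an ultrafilter. For finite co-domains we also obtain ordinary density, under the additional assumption $2^{\aleph_0}<\aleph_\omega$. The last section discusses limitations.

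## 2 Basic Definitions and Notation

We work in ZFC, and independence statements presume its consistency. Let $\mathbb N=\{1,2,\ldots\}$. The density of $A\subset\mathbb N$ is the limit of $|A\cap[1,n]|/n$, if it exists. Upper and lower density use $\limsup$ and $\liminf$. We write $\{f\ne g\}$ for the set of points at which two functions differ.

Search terminology follows Rowe et al. (2009). A *trace* is an ordinal-indexed sequence of pairs $(x,y)\in\mathcal X\times\mathcal Y$ in which no $x$ is repeated. It is *total* if every $x$ occurs. A *search algorithm* $\mathcal A$ selects a new point for each trace that is not total. Running it on $f:\mathcal X\to\mathcal Y$, and taking unions at limit stages, produces a total trace $\mathcal A(f)$ whose sequence of values is $\mathcal A(f)_y$. We call the length of $\mathcal A(f)$ the *running time*. An algorithm is *efficient* if its running time is always the least ordinal of cardinality $|\mathcal X|$.

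A set $F\subset\mathcal Y^{\mathcal X}$ is *closed* if it is invariant under permutations of $\mathcal X$. Algorithms *perform equally well on* $F$ if they produce the same multiset $\{\!\{\mathcal A(f)_y:f\in F\}\!\}$.

**Definition:** A *rule* for a family $(S_t)_{t\in\Lambda}$ of subsets of $\mathcal X$ consists of maps $R_t:\mathcal Y^{S_t}\to\mathcal Y^{\mathcal X}$. Its *error set* on $f$ at $t$ is

$$E_t(f)=\{R_t(f|_{S_t})\ne f\}.$$

**Definition:** Let $\nu$ be a finitely additive probability on an algebra of subsets of $\mathcal X$. A set is *negligible* if it is contained in members of the algebra having arbitrarily small measure. A family $(S_t)_{t\in\Lambda}$ in the algebra is *independent* if $0<\nu(S_t)<1$ for all $t$, and for every finite $K\subset\Lambda$,

$$\nu(S_K)=\prod_{t\in K}\nu(S_t),\qquad\text{where } S_K=\bigcap_{t\in K}S_t\ \text{ and }\ S_\emptyset=\mathcal X.$$

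**Definition:** For $0<p<1$, a *$p$-sample* is a random set $S\subset\mathbb N$ containing each point independently with probability $p$. A set $S$ is *typical for* $A\subset\mathbb N$ if

$$\frac1n\sum_{i\le n}1_A(i)\,(1_S(i)-p)\longrightarrow0.$$

By the strong law of large numbers, a $p$-sample is almost surely typical for any fixed $A$.

The *measure algebra* of a probability space consists of its events modulo null sets. We use the following standard facts (Fremlin, 2002). Every family in it has a join, which is already the join of a countable subfamily. Finite meets distribute over arbitrary joins. A family of disjoint nonzero elements is countable.

## 3 Preliminary Results

Our algorithms will not be efficient when $\mathcal X$ is countable. The argument of Rowe et al. (2009) covers them nevertheless.

**Theorem** (Constant Time NFL). *Let $\beta$ be an ordinal. All search algorithms that have running time $\beta$ on every function perform equally well on every closed set.*

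Proof: Let $\mathcal A$ be such an algorithm, and let $s$ be a sequence of values of length $\beta$. Run $\mathcal A$, answering its query at step $\alpha$ by $s(\alpha)$. The trace cannot become total before stage $\beta$, since it would then define a function with a shorter running time. Any function $f$ consistent with the trace at stage $\beta$ therefore has $\mathcal A(f)_y=s$. The sequence $s$ determines this total trace, so it determines $f$. Thus $f\mapsto\mathcal A(f)_y$ is a bijection onto the sequences of length $\beta$.

If $\mathcal B$ is another such algorithm and $\mathcal A(f)_y=\mathcal B(g)_y$, then matching the points queried at equal steps shows that $g$ is a permutation of $f$. A closed set contains both functions or neither. □

**Lemma 1.** *Call some subsets of $\mathcal X$ small. Suppose each $f\in\mathcal Y^{\mathcal X}$ is assigned a set $C_f\subset\Lambda$ such that*

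$$t\notin C_f\cup C_g\ \text{ and }\ f|_{S_t}=g|_{S_t}\quad\Longrightarrow\quad\{f\ne g\}\text{ is small}.$$

*Then there is a rule for which $E_t(f)$ is small whenever $t\notin C_f$.*

Proof: Let $R_t(u)$ be an extension $g$ of $u$ with $t\notin C_g$ if one exists, and any extension otherwise. If $u=f|_{S_t}$ and $t\notin C_f$, then $f$ itself qualifies. The hypothesis therefore applies to $f$ and the chosen $g$. □

The next lemma carries out inside a measure algebra the device of Hardin and Taylor (2008b), which is to choose the first consistent function in a well-ordering. The resulting partitions are familiar from Boolean-valued set theory.

**Lemma 2.** *Let $\mathbb B$ be a measure algebra and $F$ a set. Let $e:F\times F\to\mathbb B$ be symmetric, with $e(f,f)=1$ and $e(f,g)\wedge e(g,h)\le e(f,h)$. Then there are elements $c_f(h)\in\mathbb B$, for $f,h\in F$, such that*

*(a) for each $f$, only countably many $c_f(h)$ are nonzero;*

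*(b) $e(f,g)\wedge c_f(h)=e(f,g)\wedge c_g(h)$ for all $f,g,h$;*

*(c) if $c_f(h)=c_g(h)$ for all $h$, then $e(f,g)=1$.*

Proof: Well-order $F$ by $\prec$ and put

$$c_f(h)=e(f,h)\setminus\bigvee_{k\prec h}e(f,k).$$

For fixed $f$ these elements are disjoint, which gives (a). The hypotheses imply $e(f,g)\wedge e(f,k)=e(f,g)\wedge e(g,k)$ for every $k$, and (b) follows by distributivity.

Transfinite induction gives $e(f,h)\le\bigvee_{k\preceq h}c_f(k)$. Taking $h=f$ shows that $\bigvee_hc_f(h)=1$. Under the assumption of (c),

$$c_f(h)=c_g(h)\le e(f,h)\wedge e(g,h)\le e(f,g)$$

for all $h$. Hence $e(f,g)=1$. □

**Definition:** For an integer $m\ge2$, the *power family* consists of the sets

$$S_t=\{n\in\mathbb N: m\text{ divides the integer part of }n^t\},\qquad0<t<1.$$

**Lemma 3.** *Every set in the algebra generated by the power family has a density. Each $S_t$ has density $1/m$, and the family is independent with respect to density.*

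Proof: Fejér's theorem says that $\varphi(n)$ is uniformly distributed modulo one if $\varphi'(x)$ is eventually monotone, tends to zero, and satisfies $x|\varphi'(x)|\to\infty$ (Kuipers and Niederreiter, 1974, Chapter 1). This applies to $\varphi(x)=\sum_ik_ix^{t_i}/m$ whenever $t_1,\ldots,t_r\in(0,1)$ are distinct and the integers $k_i$ are not all zero. By Weyl's criterion, the vectors $(n^{t_1}/m,\ldots,n^{t_r}/m)$ are uniformly distributed modulo one. Finally, $n\in S_t$ exactly when the fractional part of $n^t/m$ is less than $1/m$. □

For $A,B\subset\mathbb N$, let $d(A,B)$ be the upper density of $A\triangle B$. This is a pseudometric under which the Boolean operations are continuous. The $d$-closure $\overline V$ of an algebra $V$ of subsets of $\mathbb N$ is therefore an algebra.

**Lemma 4.** *Let $p>1/2$, let $V$ be a $d$-closed algebra, and let $A\notin V$. Almost surely, a $p$-sample $S$ satisfies $A\cap S\ne B\cap S$ for all $B\in V$ simultaneously.*

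Proof: Suppose the collection of exceptional $S$ is not null. Choose $S^1,S^2,\ldots$ from it, each typical for every set in the finite algebra generated by its predecessors. This is possible because each step excludes only a null set. The chosen sets have density $p$ and are independent with respect to density.

Choose $B_i\in V$ agreeing with $A$ on $S^i$. Let $M_k\in V$ consist of the points lying in more than $k$ of $B_1,\ldots,B_{2k+1}$. Then $M_k$ agrees with $A$ at every point lying in more than $k$ of $S^1,\ldots,S^{2k+1}$. Since $p>1/2$, the density of those points tends to one. Hence $d(M_k,A)\to0$, contradicting $A\notin V$. □

## 4 Recovery and a Free Lunch

**Theorem** (Recovery). *Let $\mathcal X$ and $\mathcal Y$ be nonempty sets, and let $(S_t)_{t\in\Lambda}$ be independent with respect to a finitely additive probability $\nu$ on an algebra of subsets of $\mathcal X$. There is a rule such that, for every $f:\mathcal X\to\mathcal Y$, the error set $E_t(f)$ is negligible for all but countably many $t$.*

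Proof: Give $\{0,1\}^\Lambda$ the product probability under which coordinate $t$ equals one with probability $\nu(S_t)$. Let $\mathbb B$ be its measure algebra. For finite $K\subset\Lambda$, let $w_K\in\mathbb B$ be the event that all coordinates in $K$ equal one. Define

$$e(f,g)=\bigvee\{w_K: K\text{ is finite and }f|_{S_K}=g|_{S_K}\}.$$

This is symmetric, and $K=\emptyset$ shows that $e(f,f)=1$. If $f=g$ on $S_K$ and $g=h$ on $S_L$, then $f=h$ on $S_{K\cup L}$. Since $w_K\wedge w_L=w_{K\cup L}$, distributivity gives $e(f,g)\wedge e(g,h)\le e(f,h)$. Let $c_f(h)$ be as in Lemma 2.

An event in a product $\sigma$-algebra depends on countably many coordinates. By Lemma 2(a), there is thus a countable set $C_f\subset\Lambda$ such that every $c_f(h)$ has a representative depending only on coordinates in $C_f$.

Suppose $t\notin C_f\cup C_g$ and $f=g$ on $S_t$. Then $w_{\{t\}}\le e(f,g)$, so Lemma 2(b) gives

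$$w_{\{t\}}\wedge\bigl(c_f(h)\triangle c_g(h)\bigr)=0\qquad\text{for every }h.$$

The symmetric difference does not depend on coordinate $t$, so it is independent of $w_{\{t\}}$. As $w_{\{t\}}$ has positive probability, the symmetric difference is zero. By Lemma 2(c), $e(f,g)=1$.

Given $\varepsilon>0$, there are consequently finite sets $K_1,\ldots,K_r$ such that $f=g$ on each $S_{K_i}$, and $w_{K_1}\vee\cdots\vee w_{K_r}$ has probability greater than $1-\varepsilon$. By independence and inclusion–exclusion, that probability equals $\nu(S_{K_1}\cup\cdots\cup S_{K_r})$. The complement of this union contains $\{f\ne g\}$, which is therefore negligible. Lemma 1 completes the proof. □

For example, take $\mathcal X=\{0,1\}^\Lambda$ with $\Lambda$ uncountable, under the fair-coin measure. Any function, measurable or not, is recovered almost everywhere from its values on the half-cube $x_t=1$, for all but countably many $t$. Lemma 3 gives the case of most interest to us.

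**Corollary.** *For every $m\ge2$ and every nonempty $\mathcal Y$, the power family has a rule such that, for every $f:\mathbb N\to\mathcal Y$, the set $E_t(f)$ has density zero for all but countably many $t$.*

The Corollary allows countably many exceptions, infinitely many errors, and samples of positive density. We now show that each allowance is needed.

**Theorem** (Sharpness). *Let $\mathcal X=\mathbb N$ and $\{0,1\}\subset\mathcal Y$.*

1. *For every rule for the power family and every countable $C\subset(0,1)$, there is an $f$ such that $E_t(f)$ has positive upper density for all $t\in C$.*
2. *For every rule for the power family, there is an $f$ such that $E_t(f)$ is infinite for uncountably many $t$.*
3. *Let $(S_t)_{0<t<1}$ be any family of sets of density zero for which $t\mapsto1_{S_t}\in\{0,1\}^{\mathbb N}$ is Lebesgue measurable. For every rule for this family, there is an $f$ such that $E_t(f)$ has positive upper density for uncountably many $t$.*

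Proof: For the first assertion, we may assume that $C=\{t_1,t_2,\ldots\}$ is infinite. The sets $A_k=S_{t_k}\setminus\bigcup_{j<k}S_{t_j}$ are disjoint and have positive density. For $z\in\{0,1\}^{\mathbb N}$, let $f_z$ equal $z_k$ on $A_k$, and zero outside their union. Any two of these functions differ on a set of positive upper density. They have at most $2^k$ restrictions to $S_{t_k}\subset A_1\cup\cdots\cup A_k$, so at most $2^k$ of them have an error set of density zero at $t_k$. All but countably many $f_z$ are therefore as required.

For the second, note that $n^b-n^a\to\infty$ when $0<a<b$. Given finitely many nondegenerate closed intervals in $(0,1)$, every sufficiently large $n$ therefore has the following property: each interval contains two disjoint nondegenerate closed subintervals throughout which $n\notin S_t$. Repeating this step gives an infinite set $Z\subset\mathbb N$ that is disjoint from uncountably many $S_t$. At each such $t$ the rule makes the same guess for $0$ and for $1_Z$, so it makes infinitely many errors on at least one of them. One of the two functions is as required.

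For the third, the theorems of Lusin and Egorov give a nonempty compact perfect set $P$ on which $t\mapsto1_{S_t}$ is continuous and $|S_t\cap[1,n]|/n\to0$ uniformly. Choose $n_1<n_2<\cdots$ so that this ratio is at most $4^{-k}$ for $t\in P$ and $n\ge n_k$.

Starting from $P$, choose at stage $k$ two disjoint nonempty perfect subsets of each piece from the previous stage, on each of which $S_t\cap[1,n_{k+1}]$ is constant. Uncountably many $t$ survive every stage. Let $Z$ be the union of their sets $S_t$. For $n_k\le n<n_{k+1}$ we have $|Z\cap[1,n]|\le2^k4^{-k}n$, so $Z$ has density zero. At each surviving $t$ the rule makes the same guess for $0$ and for $1_{\mathbb N\setminus Z}$. One of these two functions is as required. □

We now return to search. Fix a set $G\subset\mathcal Y$ of *acceptable* values, such as the values exceeding a target.

**Definition:** The *hit rate* of a sequence $s$ of values having length at least $\omega\cdot2$ is

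$$\psi(s)=\liminf_{k\to\infty}\frac{|\{j<k:s(\omega+j)\in G\}|}{k}.$$

**Theorem** (Free Lunch). *Let $\mathcal X\supset\mathbb N$, let $\mathcal Y$ be nonempty, and let $(S_t)$ be the power family for some $m\ge2$. There are search algorithms $\mathcal A^t$ and $\mathcal B^t$, for $0<t<1$, with the following properties.*

1. *Both spend their first $\omega$ steps evaluating $S_t$, and $\mathcal B^t$ visits $\mathcal X$ in an order that does not depend on the function.*
2. *All these algorithms perform equally well on every closed set. They are efficient if $\mathcal X$ is uncountable.*
3. *For every $f$, and for all but countably many $t$,*

$$\psi(\mathcal A^t(f)_y)=\begin{cases}1&\text{if }\psi(\mathcal B^t(f)_y)>0,\\0&\text{otherwise.}\end{cases}$$

*When $t$ is uniformly random, both expected hit rates exist for every $f$, and that of $\mathcal A^t$ is at least that of $\mathcal B^t$. If $\{n\in\mathbb N:f(n)\in G\}$ has density $\theta$ with $1/m<\theta<1-1/m$, then the first expectation is $1$ and the second is at most $\theta/(1-1/m)<1$.*

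Proof: Fix a well-ordering of $\mathcal X$ of least possible order type $\kappa$. Choose infinite sets $Z_t\subset\mathbb N\setminus S_t$ of density zero, and put $D_t=\mathbb N\setminus(S_t\cup Z_t)$. Algorithm $\mathcal B^t$ evaluates $S_t$ in increasing order, then $D_t$ in increasing order, and then the remaining points in the fixed well-ordering.

Algorithm $\mathcal A^t$ also begins with $S_t$. It then uses the rule of the Corollary to form

$$Q=\{n\in D_t:R_t(f|_{S_t})(n)\in G\}.$$

If $Q$ has positive lower density, $\mathcal A^t$ evaluates $Q$ in increasing order, and then the remaining points in the fixed well-ordering. Otherwise it continues as $\mathcal B^t$ does. On traces that never arise, both algorithms may select any new point.

The points remaining after $\omega\cdot2$ steps include $Z_t$ and $\mathcal X\setminus\mathbb N$, so they have order type $\kappa$. Every running time is thus $\omega\cdot2+\kappa$, which equals $\kappa$ when $\mathcal X$ is uncountable. Constant Time NFL gives the second property.

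Fix $f$, and let $W_t=\{n\in\mathbb N\setminus S_t:f(n)\in G\}$. Since $D_t$ has density $1-1/m$ and $Z_t$ has density zero,

$$\psi(\mathcal B^t(f)_y)=\frac{\text{lower density of }W_t}{1-1/m}.$$

For all but countably many $t$, the set $Q\triangle W_t$ has density zero. For such $t$, the set $Q$ has positive lower density exactly when the displayed hit rate is positive. In that case the proportion of $Q\cap[1,n]$ lying in $W_t$ tends to one, so $\mathcal A^t$ has hit rate one. Otherwise $\mathcal A^t(f)=\mathcal B^t(f)$. This proves the third property.

The displayed hit rate is a Borel function of $t$. The hit rate of $\mathcal A^t$ differs from a Borel function at only countably many points, so both expectations exist. The third property gives their order. Finally, under the assumption on $\theta$, the lower density of $W_t$ lies between $\theta-1/m>0$ and $\theta$. □

Nothing comparable happens on a finite domain. There, NFL makes the sums of two expected performances over each permutation class equal. A mixture that is never worse than another is consequently never better.

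## 5 Sampling by Coin Tosses

We now index samples by the subsets $S\subset\mathbb N$ themselves, and "almost surely" refers to a $p$-sample. The possible samples no longer form an independent family, so the Recovery Theorem does not apply.

**Definition:** For a nonprincipal ultrafilter $U$ on $\mathbb N$, let $\nu_U(A)=\lim_U|A\cap[1,n]|/n$. This is a finitely additive probability on all subsets of $\mathbb N$, and it extends density.

Write $\operatorname{non}(\mathcal N)$ for the least cardinality of a non-null subset of $[0,1]$, and $\operatorname{cov}(\mathcal N)$ for the least number of null sets covering $[0,1]$. These cardinals are the same for every atomless Borel probability on a Polish space. The inequality $\operatorname{non}(\mathcal N)<\operatorname{cov}(\mathcal N)$ holds in the random real model, where $2^{\aleph_0}=\aleph_2$ (Bartoszyński and Judah, 1995).

**Theorem** (Threshold). *Let $\mathcal X=\mathbb N$, $\{0,1\}\subset\mathcal Y$ and $0<p<1$. Fix a nonprincipal ultrafilter $U$.*

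1. *If $p>1/2$, there is a rule such that, for every $f$, almost surely $\nu_U(E_S(f))=0$.*
2. *If $p\le1/2$ and $\operatorname{non}(\mathcal N)<\operatorname{cov}(\mathcal N)$, then for every rule there is an $f$ such that $\{S:\nu_U(E_S(f))\ge1/4\}$ is not null.*
3. *If CH holds and $|\mathcal Y|\le2^{\aleph_0}$, then for each $p$ there is a rule such that, for every $f$, almost surely $E_S(f)$ is finite.*

*In particular, for $\mathcal Y=\{0,1\}$ the conclusion of the first assertion is provable in ZFC when $p>1/2$, and independent of ZFC when $p\le1/2$.*

Proof: Suppose $p>1/2$. Identify subsets of $\mathbb N$ with clopen subsets of the Stone space $\beta\mathbb N$. By compactness and Carathéodory's theorem, $\nu_U$ extends to a countably additive probability on the $\sigma$-algebra they generate. Let $\mathbb B$ be its measure algebra and $H$ its real $L^2$ space. Indicators of subsets of $\mathbb N$ span a dense subspace of $H$.

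Apply Lemma 2 with $e(f,g)$ the class of $\{n:f(n)=g(n)\}$, and regard the resulting $c_f(h)$ as indicator functions in $H$. Fix one orthonormal basis of $H$.

For each $f$ there is a countable algebra $V_f$ of subsets of $\mathbb N$ such that the closed span $H_f$ of its indicators contains every $c_f(h)$, and is also the closed span of a subset of the basis. To construct it, begin with the countably many basis vectors needed to expand the nonzero $c_f(h)$. Then alternate two steps $\omega$ times:

- Enlarge the countable algebra until the closed span of its indicators contains the basis vectors chosen so far.
- Add the countably many basis vectors needed to expand those indicators.

The orthogonal projection $P_f$ onto $H_f$ is conditional expectation on the $\sigma$-algebra generated by $V_f$. These projections are diagonal in a common basis, so

$$P_fP_g=P_gP_f.$$

Let $C_f$ be the null collection of sets $S$ that fail to be typical for some member of $V_f$. If $S\notin C_f$, then $1_S-p$ is orthogonal to $H_f$, and hence $P_f1_S=p$.

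Suppose $S\notin C_f\cup C_g$ and $f=g$ on $S$. Fix $h$, and put $a=c_f(h)$, $a'=c_g(h)$ and $b=P_fa'$. Lemma 2(b) gives $a1_S=a'1_S$. Therefore

$$b\ge P_f(a1_S)=pa,\qquad1-b\ge P_f\bigl((1-a)1_S\bigr)=p(1-a).$$

Thus $b\ge p$ where $a=1$, and $b\le1-p$ where $a=0$. Because $p>1/2$, it follows that $a$ is the indicator of $\{b>1/2\}$.

On the other hand, $b=P_fP_ga'=P_gP_fa'$ lies in $H_g$. Hence $a$ lies in $H_g$, and so does $|a-a'|$. Since $S\notin C_g$,

$$0=\int|a-a'|\,1_S=p\int|a-a'|.$$

We conclude that $c_f(h)=c_g(h)$ for all $h$. By Lemma 2(c), $\nu_U(\{f\ne g\})=0$. Lemma 1 gives the first assertion.

The second assertion uses a symmetry argument of the kind introduced by Freiling (1986). Give $\Gamma=\{0,1\}^{\mathbb N}\times(\mathbb R/\mathbb Z)^{\mathbb N}$ the product of uniform measures. For $x=(f,u)$ and $x'=(f',u')$ in $\Gamma$, define

$$S(x,x')=\{n:f(n)=f'(n)\ \text{ and }\ u_n+u'_n\in[0,2p)\bmod1\}.$$

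This is symmetric in $x$ and $x'$. For fixed $x$ and random $x'$, it is a $p$-sample.

Suppose a rule almost surely has $\nu_U(E_S(f))<1/4$, for every $f$. Let $N_x$ consist of those $x'$ for which either $\nu_U(E_{S(x,x')}(f))\ge1/4$, or $\{f\ne f'\}$ does not have density $1/2$. Each $N_x$ is null.

Take a non-null set $L\subset\Gamma$ of cardinality $\operatorname{non}(\mathcal N)$. The cardinal inequality provides a point $x'\notin\bigcup_{x\in L}N_x$. Choose $x\in L\setminus N_{x'}$. The functions $f$ and $f'$ agree on $S(x,x')$, so the rule makes the same guess for both. That guess differs from each on a set of $\nu_U$-measure less than $1/4$. This contradicts $\nu_U(\{f\ne f'\})=1/2$.

The third assertion is the classical argument mentioned in the introduction, which goes back to Sierpiński. Well-order $\mathcal Y^{\mathbb N}$ in type $\omega_1$. Let $C_f$ consist of the sets $S$ that miss $\{f\ne g\}$ for some predecessor $g$ with $\{f\ne g\}$ infinite. This is a countable union of null sets. Lemma 1 applies with "small" meaning finite. □

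At $p=1/2$, an error set of measure $1/4$ is what tossing a coin at each unsampled point would produce. In the random real model, then, no rule almost surely beats that on every binary function, while any larger $p$ permits error zero.

The ultrafilter can be dispensed with when the co-domain is finite and the continuum is not too large.

**Theorem** (Ordinary Density). *Assume $2^{\aleph_0}<\aleph_\omega$. If $\mathcal Y$ is finite and nonempty and $1/2<p<1$, there is a rule such that, for every $f:\mathbb N\to\mathcal Y$, almost surely $E_S(f)$ has density zero.*

Proof: It suffices to recover each of the finitely many level sets of $f$, so we work with subsets of $\mathbb N$.

Every uncountable algebra $V$ of such sets has regular cardinality, by assumption. For each one, fix an increasing chain $(V_\alpha)_{\alpha<|V|}$ of subalgebras of smaller cardinality whose union is $V$. A set $A\in\overline V$ is the limit of a sequence from $V$, so it lies in some $\overline{V_\alpha}$. Let $\alpha(A,V)$ be the least such index, and put

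$$W(A,V)=\bigcup_{\beta<\alpha(A,V)}\overline{V_\beta}.$$

This is a countable union of $d$-closed algebras, none containing $A$. Indeed, if $\alpha(A,V)$ has uncountable cofinality then the union is itself $d$-closed, and otherwise countably many indices suffice. By Lemma 4, the sets $S$ on which $A$ agrees with some member of $W(A,V)$ form a null collection $N(A,V)$.

Given $A$, start with $V$ the algebra of all subsets of $\mathbb N$. As long as $V$ is uncountable, replace it by $V_{\alpha(A,V)}$. Cardinalities decrease, so after finitely many steps we reach a countable algebra whose closure contains $A$. Let $C_A$ be the union of the collections $N(A,V)$ met along the way, together with the sets $S$ that fail to be typical for some member of the final algebra. Then $C_A$ is null.

Suppose $S\notin C_A\cup C_B$ and $A\cap S=B\cap S$. If the constructions for $A$ and $B$ have reached the same uncountable $V$, then $\alpha(B,V)<\alpha(A,V)$ would put $S$ in $N(A,V)$. The reverse inequality is excluded in the same way. The two constructions therefore end at the same countable $V$, and $A\triangle B\in\overline V$.

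Since $S$ is typical for every member of $V$, approximation shows that it is typical for $A\triangle B$. But $S$ misses $A\triangle B$, so that set has density zero. Apply Lemma 1. □

A set of density zero has $\nu_U$-measure zero. Hence, in the random real model, almost sure recovery of every binary function up to ordinary density zero is possible if and only if $p>1/2$.

## 6 Discussion

The Free Lunch Theorem is consistent with the observation of Rowe et al. (2009) that mixing algorithms does not change overall performance on a closed set. Their calculation aggregates over functions first and averages over algorithms second. Ours fixes the function and averages over algorithms. Each single $\mathcal A^t$ is misled by many functions, as NFL requires, but each single function misleads only countably many $\mathcal A^t$. Finite sums can be interchanged, and that is why NFL symmetry rules out a free lunch on finite domains. On infinite domains the symmetry survives without this consequence.

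The rules are necessarily non-constructive. Suppose $\mathcal Y=\{0,1\}$ and a rule for the power family makes $(t,f)\mapsto R_t(f|_{S_t})$ Borel. For fixed $t$ and fair-coin $f$, the errors outside $S_t$ almost surely have density $(1-1/m)/2$. Fubini's theorem then gives a function on which the rule fails for almost every $t$. Eldredge (2025) proves related limits on measurable hat strategies.

We leave two questions open. The first is whether the Ordinary Density Theorem needs its assumption on the continuum. The second is whether ZFC proves almost sure recovery of every binary function, up to density zero, from some random sample of density zero. The Sharpness Theorem excludes this for measurable families when the exceptional parameters must be countable, but it does not address exceptional sets that are merely null.
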